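\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}

\title{Empirical Marginals, Factor Graph Duality, and\\ Couplings of Primal and Dual Models}
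\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Molkaraie showed that the marginals of a normal factor graph and those of its dual determine each other through a local Fourier mapping. That result is an identity between expectations. We prove that the same mapping relates the samples themselves. Whenever the primal and dual factors are nonnegative, the two configurations can be coupled so that every sum of local statistics is close to its image under the mapping. The error has mean zero and Bernstein tails, and its variance is of the optimal order, namely that of a sum of independent terms. The constant depends only on the alphabet size, so the result holds on every graph and at every temperature, including at phase transitions. For a fixed statistic, a second argument gives a mean-square bound with an absolute constant. We work out the Ising case and extend the results to non-abelian groups and to Gaussian measures on lattices.
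\end{abstract}

\section{Introduction}

A Monte Carlo method estimates a marginal probability by the frequency of a symbol in a random configuration. The distribution of this frequency contains much more information than its mean. It reveals which phases coexist, what their weights are, and how the model fluctuates at criticality. We ask whether this distribution can be read off from the dual of the model.

The dual of a normal factor graph (NFG) is obtained by replacing each factor $\psi_e$ by its discrete Fourier transform (DFT) $\tilde\psi_e$, and it has the same partition function up to scale \cite{AM,Forney}. Molkaraie \cite[Propositions 3 and 4]{Mo20} showed that the primal and dual marginals of any one variable satisfy
\begin{equation}\label{eq:map}
\frac{\pi_{\mathrm p,e}(a)}{\psi_e(a)}=\sum_k\overline{\chi_k(a)}\,\frac{\pi_{\mathrm d,e}(k)}{\tilde\psi_e(k)},
\end{equation}
where the $\chi_k$ are the characters of the alphabet. The mapping was extended to clock and Gaussian models in \cite{Mo22}. Relations between primal and dual covariances were given by van Engelenburg and Lis \cite{EL} for circle-valued models, and by Khodabandeh and Molkaraie \cite{KM} for Gaussian models. These identities concern first and second moments.

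More is known for the Ising and Potts models, where both domains can be coupled to the random-cluster model \cite{ES,GJ,ZMED}. Hansen, Jiang, and Klausen \cite{HJK} unify these couplings and extend them to Potts gauge theories. The construction writes each factor as a nonnegative combination of a delta function and a constant. It carries over to nonnegative combinations of subgroup indicators, but on an alphabet of prime size these are only the Potts factors. It thus already misses the five-state clock model.

In this paper, we prove that \eqref{eq:map} holds sample by sample for \emph{all} nonnegative factors with nonnegative DFTs. Our main result, Proposition~\ref{prop:main}, gives one coupling of the two domains that works for every sum of local statistics. In a homogeneous model, for example, the empirical marginals over any set of $m$ edges satisfy \eqref{eq:map} up to an error of order $m^{-1/2}$. This order is optimal. It holds even when the empirical marginals themselves have fluctuations of order one, as they do at a first-order transition. Taking expectations recovers \eqref{eq:map} exactly.

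Our second result, Proposition~\ref{prop:free}, treats one statistic at a time and has an absolute constant. Its proof uses no cluster representation and extends to infinite alphabets. For the critical Ising model on the complete graph with $N$ vertices, it lowers the error bound from $N^{3/2}$ to $N^{5/4}$.

We begin with the two models.

\section{THE PRIMAL MODEL}

Let $(\VV,\EE)$ be a finite graph with oriented edges, and let $\calA$ be a finite abelian group. Given $\x\in\calA^{\VV}$, put $y_e=x_u-x_v$ for each edge $e=(u,v)$, and $y_v=x_v$ for each vertex. Edge and vertex factors can then be treated alike, with index set $\calI=\EE\cup\VV$. The vectors $\y$ that arise form a subgroup of $\calA^{\calI}$.

More generally, we allow any finite index set $\calI$, any abelian groups $\calA_e$ of order at most $q$, and any subgroup $\calC$ of $\prod_{e\in\calI}\calA_e$. The primal configuration $\Y$ has the probability mass function (PMF)
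\begin{equation}
\pi_{\mathrm p}(\y)\propto\prod_{e\in\calI}\psi_e(y_e),\qquad \y\in\calC .
\end{equation}
We drop the subscript $e$ when discussing a single factor. The letter $C$ denotes an absolute constant, and $C_q$ a constant that depends only on $q$. Their values may change from line to line.

\section{THE DUAL MODEL}
\label{sec:dual}

Let $\tilde g(k)=\sum_a g(a)\overline{\chi_k(a)}$, where $\chi_0$ is the trivial character. The dual configuration $\tilde\Y$ takes values in the group $\calC^\perp$ of characters that are trivial on $\calC$. Its PMF is
\begin{equation}
\pi_{\mathrm d}(\tilde\y)\propto\prod_{e\in\calI}\tilde\psi_e(\tilde y_e),\qquad\tilde\y\in\calC^\perp .
\end{equation}
Our only assumption is that each $\psi_e$ is a nonzero member of the cone
\[
\calK=\{g : g\ge0,\ \tilde g\ge0\}.
\]
Every $g\in\calK$ is even and satisfies $g\le g(0)$. For arbitrary complex functions $g_e$, the NFG duality theorem, which here is Poisson summation, reads
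\begin{equation}\label{eq:Z}
Z(g):=\sum_{\y\in\calC}\prod_e g_e(y_e)=\frac1{|\calC^\perp|}\sum_{\tilde\y\in\calC^\perp}\prod_e\tilde g_e(\tilde y_e).
\end{equation}

We call a real function $f_e$ and a complex function $f_e^*$ \emph{matched} if $f_e^*\tilde\psi_e$ is the DFT of $f_e\psi_e$. Only their values on the supports of $\psi_e$ and $\tilde\psi_e$ matter. If $\tilde\psi_e>0$, every $f_e$ has exactly one match. In this language, \eqref{eq:map} states that $\E f_e(Y_e)=\E f^*_e(\tilde Y_e)$. For a matched family $(f_e,f_e^*)_{e\in\calI}$, we wish to compare the random variables
\begin{equation}
S=\sum_e f_e(Y_e),\qquad S^*=\sum_e f_e^*(\tilde Y_e).
\end{equation}

The argument of \cite{Mo20} applies to several variables at once, as follows.

\begin{proposition}\label{prop:mom}
For every $T\subseteq\calI$, we have $\E\prod_{e\in T}f_e(Y_e)=\E\prod_{e\in T}f_e^*(\tilde Y_e)$.
\end{proposition}

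\begin{proof}
In \eqref{eq:Z}, take $g_e=f_e\psi_e$ on $T$ and $g_e=\psi_e$ elsewhere, and divide by $Z(\psi)$.
\end{proof}

This does not equate the moments of $S$ and $S^*$, because powers of a sum contain repeated indices. To control such terms we use the notation $\langle h\rangle_\psi=\sum_a h(a)\psi(a)/\psi(0)$, and likewise $\langle h\rangle_{\tilde\psi}$.

\begin{proposition}\label{prop:dom}
For nonnegative functions $h_e$,
\[
\E\prod_e\big(1+h_e(Y_e)\big)\le\exp\sum_e\langle h_e\rangle_{\psi_e},\qquad
\E\prod_e\big(1+h_e(\tilde Y_e)\big)\le\exp\sum_e\langle h_e\rangle_{\tilde\psi_e}.
\]
\end{proposition}

\begin{proof}
Fix $T\subseteq\calI$, and write $Z_T(g)$ for \eqref{eq:Z} with factors $g_e$ on $T$ and $\psi_e$ elsewhere. With $\delta$ the Kronecker delta, every function $g$ satisfies
\begin{equation}\label{eq:l1}
|\tilde g|\le\|g\|_1\,\tilde\delta,\qquad |g|\le\|\tilde g\|_1/|\calA| .
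\end{equation}
Let $g_e=h_e\psi_e$. Use the first bound in the dual sum of \eqref{eq:Z}, and then $\delta\le\psi_e/\psi_e(0)$ in the primal sum. This gives
\[
Z_T(g)\le Z_T(\delta)\prod_{e\in T}\|g_e\|_1\le Z(\psi)\prod_{e\in T}\langle h_e\rangle_{\psi_e}.
\]
Hence $\E\prod_{e\in T}h_e(Y_e)\le\prod_{e\in T}\langle h_e\rangle_{\psi_e}$. Summing over $T$ proves the first claim.

For the second claim, define $g_e$ by $\tilde g_e=h_e\tilde\psi_e$. The second bound of \eqref{eq:l1}, used in the primal sum, replaces $g_e$ by the constant $\|\tilde g_e\|_1/|\calA_e|$. The DFT of this constant is $\|\tilde g_e\|_1\delta\le\langle h_e\rangle_{\tilde\psi_e}\tilde\psi_e$. We use this in the dual sum and conclude as before.
\end{proof}

Three local quantities will measure the size of a matched family:
\begin{equation}
\nu=\sum_e\big(\Var_{\psi_e}f_e+\Var_{\tilde\psi_e}f_e^*\big),\qquad
\sigma^2=\sum_e\big(\langle|f_e|^2\rangle_{\psi_e}+\langle|f_e^*|^2\rangle_{\tilde\psi_e}\big),
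\end{equation}
and the largest value $r$ taken by any $|f_e|$ or $|f_e^*|$. Here $\Var_\psi$ is the variance under the PMF proportional to $\psi$. None of these quantities depends on $\calC$.

Subtracting $f_e(0)$ from both $f_e$ and $f_e^*$ keeps them matched, leaves $S-S^*$ and $\nu$ unchanged, and at most doubles $r$. After this \emph{centering},
\begin{equation}\label{eq:center}
\sigma^2\le2q\nu .
\end{equation}
To see this, let $\mu=\langle1\rangle_\psi$ and $\tilde\mu=\langle1\rangle_{\tilde\psi}$. Then $\mu,\tilde\mu\ge1$ and $\mu\tilde\mu=|\calA|$. The $\tilde\psi$-mean of $f^*$ is $f(0)=0$, so $|f^*(0)|^2\le\tilde\mu\Var_{\tilde\psi}f^*$. The $\psi$-mean of $f$ is $f^*(0)$. The contribution of this factor to $\sigma^2$ is therefore at most $\mu\Var_\psi f+(|\calA|+\tilde\mu)\Var_{\tilde\psi}f^*$.

Finally, let $f^\pm(a)=(f(a)\pm f(-a))/2$. Since $\psi$ is even, $f^+$ is matched with $\re f^*$, and $f^-$ is matched with $\ii\im f^*$. Neither part has a larger $\sigma$ or $r$ than $f$.

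\section{THE DUAL MODEL AND RANDOM-CLUSTER EXPANSIONS}

A \emph{splitting} of $\psi$ is a finite decomposition $\psi=\sum_w g_w$ with all $g_w\in\calK$. It defines two channels with a common output alphabet,
\begin{equation}\label{eq:channels}
P(w\mid a)=\frac{g_w(a)}{\psi(a)},\qquad Q(w\mid k)=\frac{\tilde g_w(k)}{\tilde\psi(k)} .
\end{equation}
Decomposing factors to obtain auxiliary variables is the idea of Edwards and Sokal \cite{ES} and of Kandel and Domany \cite{KD}. We require in addition that the pieces be nonnegative in both domains.

\begin{proposition}\label{prop:channels}
Choose a splitting of every factor. Pass the components of $\Y$ independently through the channels $P_e$, and those of $\tilde\Y$ through the channels $Q_e$. Then the two output vectors have the same distribution.

Conversely, let $P$ and $Q$ be channels with a common finite output alphabet, attached to a factor $\psi$. Suppose that in every model, the outputs at the indices carrying $\psi$ have the same joint distribution in both domains. Then $P$ and $Q$ come from a splitting.
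\end{proposition}

\begin{proof}
By \eqref{eq:Z}, in either domain the output $(w_e)$ has probability $Z\big((g_{e,w_e})_e\big)/Z(\psi)$.

For the converse, fix $w$ and put $g=\psi P(w\mid\cdot)$ and $h=\tilde\psi Q(w\mid\cdot)$. Take $\calC=\{(a,a):a\in\calA\}$ with factors $\psi$ and $\varphi\in\calK$. Comparing the first outputs gives $\sum_a g\varphi=|\calA|^{-1}\sum_k h\tilde\varphi$. The cone $\calK$ spans the real even functions, since $\delta+1$ is an interior point. Hence $h^+$ is the DFT of $g^+$. Now let $\varphi=\psi$ and compare the probabilities of the output $(w,w)$:
\[
\|g^+\|_2^2+\|g^-\|_2^2=\frac1{|\calA|}\sum_k h(k)h(-k)=\frac{\|h^+\|_2^2-\|h^-\|_2^2}{|\calA|}.
\]
Parseval's identity forces $g^-=h^-=0$. Thus $h=\tilde g$ and $g\in\calK$.
\end{proof}

A splitting is useful only if its output retains enough information about its input. We need this uniformly in $\psi$, including near the boundary of $\calK$, where few splittings exist.

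The cone $\calK$ is pointed and polyhedral. It is therefore generated by a finite set $\calR$ of extreme elements $w$, which we normalize by $w(0)=1$; see \cite{JMR} for a study of such elements. For $\ZZ/2\ZZ$ and $\ZZ/3\ZZ$ we have $\calR=\{\delta,1\}$. For $\ZZ/5\ZZ$ there are two more, $(1,z,0,0,z)$ and $(1,0,z,z,0)$ with $z=(\sqrt5-1)/2$.

\begin{proposition}\label{prop:split}
Every nonzero $\psi\in\calK$ has a splitting $\psi=\sum_{w\in\calR}\alpha_w w$ with the following property. For every matched pair $(f,f^*)$ with $f$ even, there is $\gamma:\calR\to\R$ such that
\begin{align}
f\psi&=\sum_w\gamma(w)\alpha_w w,\label{eq:g1}\\
\max|\gamma|&\le C_q\max\big(\max|f|,\max|f^*|\big),\label{eq:g2}\\
\sum_w\alpha_w\gamma(w)^2&\le C_q\,\psi(0)\big(\langle f^2\rangle_\psi+\langle |f^*|^2\rangle_{\tilde\psi}\big).\label{eq:g3}
\end{align}
\end{proposition}

\begin{proof}
There are finitely many groups of order at most $q$, so the constants may depend on $\calA$. Let
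\[
m_w=\max\{t\ge0:\psi-tw\in\calK\}.
\]
For each $w$, some decomposition of $\psi$ over $\calR$ gives $w$ the coefficient $m_w$. We take the average of these decompositions, so that $\alpha_w\ge m_w/|\calR|$ for all $w$.

Within the space of real even functions, $\calK$ is defined by the nonnegativity of the linear forms $g\mapsto g(a)$ and $g\mapsto\tilde g(k)$. List these forms in nondecreasing order of their values at $\psi$. Keep each form that is not in the span of the earlier ones. This gives a basis $\ell_1,\dots,\ell_n$ of the dual space. Let $c_1,\dots,c_n$ be the even functions with $\ell_i(c_j)=\delta(i-j)$, and let $\tau_j=\ell_j(\psi)$. The $c_j$ depend only on the ordering, so they range over a finite set as $\psi$ varies.

We claim that whenever $\tau_j>0$,
\begin{equation}\label{eq:claim}
c_j=\sum_w\beta_{jw}w,\quad\text{where } |\beta_{jw}|\le C_q,\ \text{ and }\ \beta_{jw}=0\text{ unless }\alpha_w\ge\tau_j/C_q .
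\end{equation}
A form listed before $\ell_j$ lies in the span of $\ell_1,\dots,\ell_{j-1}$, so it vanishes at $c_j$. Every other form has value at least $\tau_j$ at $\psi$. Hence $\psi\pm\varepsilon\tau_jc_j\in\calK$ for some $\varepsilon>0$ that depends only on $\calA$. Write these two functions as $\sum_w b_w^\pm w$ with $b_w^\pm\ge0$. Their average is $\psi$, so $(b_w^++b_w^-)/2\le m_w$. Taking their difference gives
\[
c_j=\sum_w b_w w,\qquad |b_w|\le\frac{m_w}{\varepsilon\tau_j}.
\]
For $\eta>0$, let $H=\{w:m_w\ge\eta\tau_j\}$. Since $0\le w\le1$, the sup-norm distance from $c_j$ to the span of $H$ is at most $|\calR|\eta/\varepsilon$. There are only finitely many possible pairs $(c_j,H)$. We can thus fix $\eta$, depending only on $\calA$, so that this bound is smaller than every nonzero distance that can occur. Then $c_j$ lies in the span of $H$. Fixing one expansion for each such pair proves \eqref{eq:claim}.

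Now $\ell_j(f\psi)=u_j\tau_j$, where $u_j$ is the value of $f$ or $f^*$ at the point where $\ell_j$ evaluates. Therefore $f\psi=\sum_j u_j\tau_jc_j$, with the sum restricted to $\tau_j>0$. Set
\[
\gamma(w)=\sum_j u_j\tau_j\beta_{jw}/\alpha_w
\]
if $\alpha_w>0$, and $\gamma(w)=0$ otherwise. Then \eqref{eq:g1} holds. By \eqref{eq:claim}, $\tau_j|\beta_{jw}|/\alpha_w\le C_q$, which gives \eqref{eq:g2}. Together with the Cauchy--Schwarz inequality, it also gives
\[
\alpha_w\gamma(w)^2\le C_q\sum_j\tau_ju_j^2\le C_q\Big(\sum_a\psi f^2+\sum_k\tilde\psi|f^*|^2\Big).
\]
Since $\tilde\psi(0)\le q\psi(0)$, summing over $w$ proves \eqref{eq:g3}.
\end{proof}

\section{EMPIRICAL MARGINALS IN THE PRIMAL AND DUAL DOMAINS}
\label{sec:main}

\begin{proposition}[Main result]\label{prop:main}
Every model has a coupling of $\Y$ and $\tilde\Y$ such that, for every matched family and every $t>0$,
\begin{gather}
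\E(S-S^*)=0,\qquad \E|S-S^*|^2\le C_q\,\nu,\label{eq:var}\\
\Pr\big(|S-S^*|>t\big)\le8\exp\Big(-\frac{t^2}{C_q(\nu+rt)}\Big).\label{eq:tail}
\end{gather}
Conversely, for any factors and any matched family, there is a subgroup $\calC$ for which every coupling has $\E|S-S^*|^2\ge\nu/2$.
\end{proposition}

\begin{proof}
Split each factor as in Proposition~\ref{prop:split}. Draw $\omega=(\omega_e)$ from the common output distribution of Proposition~\ref{prop:channels}. Given $\omega$, draw $\Y$ and $\tilde\Y$ independently from their conditional distributions given that output. This coupling does not depend on the matched family.

Take a centered matched family. Let $\gamma_e$ be the function that Proposition~\ref{prop:split} assigns to $f_e^+$, and put
\[
\Gamma=\sum_e\gamma_e(\omega_e),\qquad S^\pm=\sum_ef_e^\pm(Y_e).
\]
Then
\begin{equation}\label{eq:four}
S-S^*=(S^+-\Gamma)+(\Gamma-\re S^*)+S^--\ii\im S^* .
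\end{equation}
We show that each of the four real variables $\Xi=S^+-\Gamma$, $\Gamma-\re S^*$, $S^-$, and $\im S^*$ satisfies
\begin{equation}\label{eq:mgf}
\E\exp(\lambda\Xi)\le\exp(C_q\lambda^2\sigma^2)\qquad\text{for real }|\lambda|\le1/(C_qr).
\end{equation}

\emph{The even parts.} Given $\Y$, the variables $\gamma_e(\omega_e)$ are independent. They have means $f_e^+(Y_e)$ by \eqref{eq:channels} and \eqref{eq:g1}, and they are bounded by $C_qr$ by \eqref{eq:g2}. Let $h_e(a)=\E[\gamma_e(\omega_e)^2\mid Y_e=a]$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$,
\[
\E\exp\big(\lambda(S^+-\Gamma)\big)\le\E\prod_e\big(1+\lambda^2h_e(Y_e)\big).
\]
Because $\sum_aw(a)\le q$, we have
\[
\langle h_e\rangle_{\psi_e}\le\frac{q}{\psi_e(0)}\sum_w\alpha_{e,w}\gamma_e(w)^2 .
\]
Proposition~\ref{prop:dom} and \eqref{eq:g3} now give \eqref{eq:mgf}.

Given $\tilde\Y$, the variables $\gamma_e(\omega_e)$ are again independent. Taking the DFT of \eqref{eq:g1} shows that their means are $\re f_e^*(\tilde Y_e)$. The same calculation applies to $\Gamma-\re S^*$, since $\sum_k\tilde w(k)\le q$ and $\tilde\psi_e(0)\ge\psi_e(0)$.

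\emph{The odd parts.} Let $U_e=f_e^-(Y_e)$ and $U_e'=\im f_e^*(\tilde Y_e)$. Proposition~\ref{prop:mom} gives
\begin{equation}\label{eq:odd}
\E\prod_e(1+zU_e)=\E\prod_e(1+\ii zU_e')\qquad\text{for all complex }z .
\end{equation}
For real $x$ we have $|1+\ii x|\le1+x^2/2$. Hence Proposition~\ref{prop:dom} yields $\E\prod_e(1+2\lambda U_e)\le\exp(2\lambda^2\sigma^2)$. For $|x|\le1/2$ we have $\exp(x)\le(1+x)(1+2x^2)$. Apply this with $x=2\lambda U_e$, and use the Cauchy--Schwarz inequality:
\[
\E\exp(\lambda S^-)\le\Big(\E\prod_e(1+2\lambda U_e)\Big)^{1/2}\Big(\E\prod_e(1+8\lambda^2U_e^2)\Big)^{1/2}\le\exp(5\lambda^2\sigma^2).
\]
Taking $z=-2\ii\lambda$ in \eqref{eq:odd} gives the same bound for $\im S^*$. This proves \eqref{eq:mgf}.

Expanding \eqref{eq:mgf} at $\lambda=0$ shows that $\E\Xi=0$ and $\E\Xi^2\le C_q\sigma^2$. The Chernoff bound gives $\Pr(|\Xi|>t/4)\le2\exp(-t^2/(C_q(\sigma^2+rt)))$. With \eqref{eq:four} and \eqref{eq:center}, these prove \eqref{eq:var} and \eqref{eq:tail}.

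For the converse, first let $\calC$ be the whole group. Then $\tilde\Y=0$ and the $Y_e$ are independent, so $\E|S-S^*|^2=\sum_e\Var_{\psi_e}f_e$. If $\calC=\{0\}$, we get $\sum_e\Var_{\tilde\psi_e}f_e^*$ instead. One of these two sums is at least $\nu/2$.
\end{proof}

Both extremal models are graphical. They are the edge variables of a tree whose vertex factors are all equal to $1$, or all equal to $\delta$.

\begin{remark}
Suppose that all indices in $D\subseteq\calI$ carry the same factor $\psi$, with $\psi>0$ and $\tilde\psi>0$. Let $\hat\pi_{\mathrm p,D}$ and $\hat\pi_{\mathrm d,D}$ be the symbol frequencies of $\Y$ and $\tilde\Y$ on $D$. Choose $f_e=\delta(\cdot-a)/(|D|\psi(a))$ on $D$ and $f_e=0$ elsewhere. For $0<\varepsilon\le1$, \eqref{eq:tail} becomes
\begin{equation}
\Pr\bigg(\Big|\frac{\hat\pi_{\mathrm p,D}(a)}{\psi(a)}-\sum_k\overline{\chi_k(a)}\,\frac{\hat\pi_{\mathrm d,D}(k)}{\tilde\psi(k)}\Big|>\varepsilon\bigg)\le8\exp(-c\,\varepsilon^2|D|),
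\end{equation}
where $c>0$ depends only on $\psi$ and $q$. This is \eqref{eq:map} for a single pair of samples. The same coupling serves for all $D$.
\end{remark}

\begin{remark}
Along any sequence of models with bounded alphabets, if $\sqrt\nu/b\to0$, then $(S-\E S)/b$ and $(S^*-\E S^*)/b$ have the same limit distributions. This holds jointly for any finite number of statistics. Thus the locations and weights of coexisting phases, and all fluctuations larger than those of independent variables, can be estimated from dual samples. One only evaluates $S^*$; the coupling itself need not be simulated.
\end{remark}

The constant $C_q$ comes from a finiteness argument, which gives no information as $q\to\infty$. We now remove the dependence on $q$ for a fixed statistic by a different method. Write $W_2(A,B)$ for the infimum of $(\E|A-B|^2)^{1/2}$ over all couplings of $A$ and $B$.

Moment matching is known to imply closeness in Wasserstein distance for bounded real variables \cite{KV}. In the next statement, only products over distinct indices are matched, and the variables may be unbounded. The proof combines band-limited smoothing and the product device of McLeish \cite{McLeish} with a transport estimate of the kind used by Peyre \cite{Peyre}.

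\begin{proposition}\label{prop:W2}
Let $(U_e)$ and $(U_e')$ be finite families of random vectors in $\R^d$ such that $\E\bigotimes_{e\in T}U_e=\E\bigotimes_{e\in T}U'_e$ for every set $T$ of indices. Suppose that
\begin{equation}\label{eq:s}
\E\prod_e\big(1+|U_e|^2/s^2\big)\le3,\qquad\E\prod_e\big(1+|U'_e|^2/s^2\big)\le3 .
\end{equation}
Then $W_2\big(\sum_eU_e,\sum_eU_e'\big)\le Cds$.
\end{proposition}

\begin{proof}
By scaling, assume $s=1$. Write $\partial_u$ for the derivative along $u\in\R^d$.

\emph{Step 1.} We construct a positive, bounded, smooth probability density $\kappa$ on $\R^d$ such that, for all $j$ and all $u_1,\dots,u_j$,
\begin{equation}\label{eq:kappa}
|\partial_{u_1}\cdots\partial_{u_j}\kappa|\le\kappa\prod_{i=1}^j\frac{|u_i|}3,\qquad\int|x|^2\kappa(x)\,dx\le Cd^2 .
\end{equation}
Let $g$ be the real function with Fourier transform $\hat g(\xi)=\max(1/12-|\xi|,0)$, where $\hat g(\xi)=\int g(x)\exp(-\ii x\cdot\xi)\,dx$. Set
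\[
F=\sum_{l\ge0}36^l\,\|\nabla^lg\|^2,
\]
with the Euclidean norm on tensors. Since $\sup_x\|\nabla^lg\|=O(12^{-l})$, the series and all its termwise derivatives converge uniformly.

By the Leibniz rule, $\partial_{u_1}\cdots\partial_{u_j}F$ is a sum of $2^j$ series. For some $p\le j$, each is bounded in absolute value by
\[
\prod_i|u_i|\sum_l36^l\,\|\nabla^{l+p}g\|\,\|\nabla^{l+j-p}g\|\le6^{-j}F\prod_i|u_i| ,
\]
where we used the Cauchy--Schwarz inequality. Thus $F$ satisfies the derivative bound in \eqref{eq:kappa}. In particular $|\nabla F|\le F/3$, so $F$ has no zeros.

By Plancherel's theorem, $(2\pi)^d\int F$ lies between $\int\hat g^2$ and $\frac43\int\hat g^2$. Since $\|\nabla(\xi^{\otimes l})\|^2\le dl^2|\xi|^{2l-2}$, we also have
\[
(2\pi)^d\int|x|^2F=\sum_l36^l\int\|\nabla(\xi^{\otimes l}\hat g)\|^2\le C\Big(d\int\hat g^2+\int|\nabla\hat g|^2\Big).
\]
Polar coordinates give $\int|\nabla\hat g|^2=72(d+1)(d+2)\int\hat g^2$. Hence $\kappa=F/\int F$ satisfies \eqref{eq:kappa}.

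\emph{Step 2.} Fix a realization of $(U_e)$. Call $e$ small if $|U_e|\le1$, and large otherwise. Put
\[
A=\sum_{e\text{ small}}U_e,\qquad\Pi=\prod_e(1+|U_e|^2).
\]
Taylor's formula and the identity $(1-z)\exp(z)=1-\sum_{j\ge2}\frac{j-1}{j!}z^j$ give
\[
\prod_e(1-\partial_{U_e})\,\kappa(x)=\prod_{e\text{ large}}(1-\partial_{U_e})\prod_{e\text{ small}}\Big(1-\sum_{j\ge2}\frac{j-1}{j!}\partial_{U_e}^j\Big)\kappa(x-A).
\]
All the series converge absolutely and uniformly by \eqref{eq:kappa}. Expand the right side. Apart from $\kappa(x-A)$, each term is a multiple of an expression
\[
\partial_{u_1}\cdots\partial_{u_j}\kappa=\dv\big(u_1\,\partial_{u_2}\cdots\partial_{u_j}\kappa\big),
\]
and this vector field has norm at most $3\kappa\prod_i(|u_i|/3)$. Let $J_U$ be the sum of all these fields with their coefficients. Then
\begin{equation}\label{eq:div}
\prod_e(1-\partial_{U_e})\,\kappa(x)=\kappa(x-A)+\dv J_U(x).
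\end{equation}
Using $\sum_{j\ge2}(j-1)/j!=1$, we obtain
\begin{equation}\label{eq:J}
|J_U(x)|\le3\kappa(x-A)\prod_{e\text{ large}}\Big(1+\frac{|U_e|}3\Big)\prod_{e\text{ small}}\Big(1+\frac{|U_e|^2}9\Big)\le3\sqrt\Pi\,\kappa(x-A).
\end{equation}

\emph{Step 3.} Let $\rho(x)=\E\kappa(x-A)$ and $J=\E J_U$, and define $\rho'$ and $J'$ from $(U_e')$ in the same way. The left side of \eqref{eq:div} is affine in each $U_e$, so its expectation is the same for the two families. Hence, in the sense of distributions,
\[
\rho+\dv J=\rho'+\dv J' .
\]
By \eqref{eq:J} and the Cauchy--Schwarz inequality, $|J(x)|^2\le9\rho(x)\E[\Pi\,\kappa(x-A)]$. Thus $\int|J|^2/\rho\le27$, and likewise $\int|J'|^2/\rho'\le27$.

The densities $\rho_t=(1-t)\rho+t\rho'$ have finite second moments and satisfy the continuity equation $\partial_t\rho_t+\dv(J'-J)=0$. Along a weakly continuous solution of this equation, the $W_2$ distance between the endpoints is at most the time integral of the $L^2(\rho_t)$ norm of the velocity \cite[Theorem 8.3.1]{AGS}. Therefore
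\[
W_2(\rho,\rho')\le\int_0^1\Big(\int\frac{|J'-J|^2}{\rho_t}\Big)^{1/2}dt\le\sqrt{27}\int_0^1\Big(\frac1{\sqrt{1-t}}+\frac1{\sqrt t}\Big)dt=4\sqrt{27}.
\]
By \eqref{eq:kappa}, the distribution of $A$ is within $W_2$ distance $Cd$ of $\rho$. Finally,
\[
\E\Big|\sum_eU_e-A\Big|^2\le\E\Big[\sum_e|U_e|^2+\sum_{e\ne e'}|U_e|^2|U_{e'}|^2\Big]\le2\E\Pi\le6 .
\]
The same bounds hold for $(U_e')$. The triangle inequality completes the proof.
\end{proof}

\begin{proposition}[Absolute constant]\label{prop:free}
Let the $f_e$ take values in $\R^d$, and let $f_e^*$ be matched with $f_e$ in each coordinate. Then
\[
W_2(S,S^*)\le Cd\,\sigma,\qquad\text{and hence}\qquad W_2(S,S^*)\le Cd\sqrt{q\nu}.
\]
If every $f_e$ is even, $\sigma$ can be replaced by any $s$ for which $U_e=f_e(Y_e)$ and $U_e'=f_e^*(\tilde Y_e)$ satisfy \eqref{eq:s}.
\end{proposition}

\begin{proof}
For even $f_e$, the $f_e^*$ are real, and Propositions~\ref{prop:mom} and~\ref{prop:W2} apply. Proposition~\ref{prop:dom} shows that $s=\sigma$ satisfies \eqref{eq:s}.

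In general, couple the even parts in this way, and then draw $\Y$ and $\tilde\Y$ conditionally on the two sums. For the odd parts, Proposition~\ref{prop:mom} with $|T|=2$ shows that the off-diagonal terms of $\E|S^-|^2$ and $\E|\im S^*|^2$ cancel, as in \cite[Lemma 2.2]{EL}. The diagonal terms sum to at most $\sigma^2$, by the case $|T|=1$ in the proof of Proposition~\ref{prop:dom}. This proves the first bound. The second follows from \eqref{eq:center}.
\end{proof}

\section{DETAILS OF THE COUPLING FOR THE ISING MODEL}

Consider a homogeneous ferromagnetic Ising model in zero field. We take $\calI=\EE$ and $\psi(a)=\exp((-1)^a\beta J)$ with $\beta J>0$, and put $\theta=\tanh(\beta J)$. The dual configuration is an even subgraph, as in the high-temperature series expansion. Write $|\tilde\Y|$ for its number of edges.

The only splitting over $\calR$ is $\psi=2\sinh(\beta J)\,\delta+\exp(-\beta J)$. Call an edge open if its output is $\delta$. The primal channel opens each satisfied edge with probability $1-\exp(-2\beta J)$. The dual channel opens every edge of the even subgraph, and each other edge with probability $\theta$. In this case, therefore, our coupling is the classical one of \cite{ES,GJ}.

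The function $f(a)=(-1)^a$ is matched with $f^*(0)=\theta$ and $f^*(1)=1/\theta$. Thus $S$ is the energy up to scale, and
\[
S^*=\theta|\EE|+(1/\theta-\theta)|\tilde\Y|,\qquad\nu=(1-\theta)(\theta+1/\theta)|\EE| .
\]

Take the complete graph on $N$ vertices at the critical point $\beta J=1/N$. Here $\sqrt\nu$ is of order $N^{3/2}$. The magnetization fluctuates on the scale $N^{3/4}$ \cite{EN}, so $S$ also fluctuates on the scale $N^{3/2}$, and \eqref{eq:var} does not determine its limit. Condition \eqref{eq:s} adapts to the model and does better.

\begin{proposition}
For this model, $W_2(S,S^*)=O(N^{5/4})$.
\end{proposition}

\begin{proof}
Let $\Phi(\theta)$ be the sum of $\theta^{|\tilde\y|}$ over all even subgraphs, and let $G$ be a standard normal variable. By \eqref{eq:Z} and Gaussian integration,
\[
\Phi(\tanh K)=(\cosh K)^{-|\EE|}\exp(-KN/2)\,\E\cosh^N(\sqrt K\,G).
\]
For some $c>0$ and all real $u$, we have $-u^4/12\le\log\cosh u-u^2/2\le-c\min(u^2,u^4)$. It follows that $\Phi(\tanh K)=\Theta(N^{1/4})$ whenever $KN=1+O(N^{-1/2})$. With $z=1+N^{-1/2}$, we get
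\[
\E z^{|\tilde\Y|}=\Phi(z\theta)/\Phi(\theta)\le C .
\]
Let $s=LN^{5/4}$ for a large constant $L$. The primal product in \eqref{eq:s} is at most $\exp(1/L^2)$. The dual product is at most
\[
\exp(1/L^2)\big(1+(\theta s)^{-2}\big)^{|\tilde\Y|}\le\exp(1/L^2)\,z^{C|\tilde\Y|/L^2}.
\]
By Jensen's inequality, its expectation is at most $3$ once $L$ is large enough. Proposition~\ref{prop:free} now applies.
\end{proof}

\section{GENERALIZATION TO BLOCKS AND TO OTHER ALPHABETS}

We first allow statistics of several variables, such as the frequencies of local patterns. Let $\calB$ be a family of nonempty subsets of $\calI$, each having at most $b$ elements and meeting at most $\Delta$ members of $\calB$. For $B\in\calB$, regard $\prod_{e\in B}\psi_e$ as one factor on $\prod_{e\in B}\calA_e$. Define matched pairs $(f_B,f_B^*)$ accordingly, and define $S$, $S^*$, and $\nu$ by summing over $\calB$.

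\begin{proposition}
There is a coupling of $\Y$ and $\tilde\Y$ such that $\E|S-S^*|^2\le C_{q,b,\Delta}\,\nu$ for every matched family indexed by $\calB$.
\end{proposition}

\begin{proof}
Give the members of $\calB$ independent uniform priorities in $[0,1]$. Put $\zeta_B=1$ if $B$ has the highest priority among the members that it meets, and $\zeta_B=0$ otherwise. The selected sets are disjoint, and $p_B=\E\zeta_B\ge1/\Delta$. Given $\zeta$, merge each selected set into a single index and use the coupling of Proposition~\ref{prop:main}.

Center the family, and let $S_\zeta$ and $S^*_\zeta$ be the sums with weights $\zeta_B/p_B$. Then $\E|S_\zeta-S_\zeta^*|^2\le C_{q^b}\Delta^2\nu$.

The conditional distribution of $\Y$ given $\zeta$ is always $\pi_{\mathrm p}$, so $\Y$ is independent of $\zeta$. Each weight has mean one and variance at most $\Delta$, and it is correlated with at most $\Delta^2$ weights. Hence
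\[
\E|S-S_\zeta|^2\le\Delta^3\sum_B\E|f_B(\Y_B)|^2\le2q^b\Delta^3\nu .
\]
The last step uses the proof of Proposition~\ref{prop:dom} and \eqref{eq:center}, for one block at a time. The same bound holds for $S^*-S^*_\zeta$.
\end{proof}

Next, let $\calA$ be \emph{any} finite group of order $q$, and continue to denote its identity by $0$. On a graph, put $y_e=x_u^{-1}x_v$ and $y_v=x_v$. Let all factors and statistics be class functions. For an irreducible character $\chi$, define
\[
\tilde g(\chi)=\chi(0)\sum_ag(a)\overline{\chi(a)},\qquad\text{so that}\qquad g=\frac1q\sum_\chi\tilde g(\chi)\frac{\chi}{\chi(0)} .
\]
A dual configuration assigns an irreducible character $\chi_e$ to each $e\in\calI$. Let $\Omega(\boldsymbol\chi)$ be the average of $\prod_e\chi_e(y_e)/\chi_e(0)$ over $\x\in\calA^\VV$, and set
\begin{equation}\label{eq:nonab}
\pi_{\mathrm d}(\boldsymbol\chi)\propto\Omega(\boldsymbol\chi)\prod_e\tilde\psi_e(\chi_e).
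\end{equation}
For abelian groups, $\Omega$ is the indicator of $\calC^\perp$. Its nonnegativity in general is known from the theory of spin networks \cite{Pfeiffer}; we include the short argument.

\begin{proposition}
For nonzero class functions $\psi_e\in\calK$, formula \eqref{eq:nonab} defines a PMF. The bounds \eqref{eq:var} and \eqref{eq:tail} hold under a single coupling, and Proposition~\ref{prop:free} also holds.
\end{proposition}

\begin{proof}
Let $R$ be a unitary representation with character $\chi$. The group $\calA^\VV$ acts unitarily on matrices by $M\mapsto R(x_v)MR(x_u)^{-1}$. The inner product of the identity matrix with its image is $\chi(x_u^{-1}x_v)$. For a vertex, use $M\mapsto R(x_v)M$. Thus $\prod_e\chi_e(y_e)$ is a diagonal matrix coefficient of a tensor product of unitary representations. The average of a unitary representation is an orthogonal projection, so $\Omega\ge0$.

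Expanding each factor in characters gives
\[
Z(g)=q^{|\VV|-|\calI|}\sum_{\boldsymbol\chi}\Omega(\boldsymbol\chi)\prod_e\tilde g_e(\chi_e),
\]
which replaces \eqref{eq:Z}. The earlier proofs of the upper bounds used only the nonnegativity of the weights in the two sums, together with three properties of the transform:
\begin{itemize}
\item the bounds \eqref{eq:l1}, which follow from $|\chi|\le\chi(0)$ and $\tilde\delta(\chi)=\chi(0)^2$;
\item the identities $\tilde g(\chi_0)=\sum_ag(a)$, $\sum_\chi\tilde g(\chi)=qg(0)$, and $\tilde1=q\delta$;
\item the fact that real even functions have real transforms and real odd functions have imaginary transforms. Parity now refers to $a\mapsto a^{-1}$, and the fact follows from $\chi(a^{-1})=\overline{\chi(a)}$.
\end{itemize}
Those proofs therefore apply in the space of class functions.
\end{proof}

Finally, we give a continuous example. Let $\Lambda\subset\R^n$ be a full-rank lattice with dual lattice $\Lambda^*$. Draw $\Y\in\Lambda$ and $\tilde\Y\in\Lambda^*$ with weights $\exp(-\pi|\y|^2)$. The analogue of \eqref{eq:map} is the classical identity
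\[
\E|\Y|^2+\E|\tilde\Y|^2=\frac n{2\pi}
\]
from the theory of transference bounds \cite{Ban,Bost}. It also holds sample by sample.

\begin{proposition}
For every $\Lambda$ there is a coupling with $\E\big(|\Y|^2+|\tilde\Y|^2-\frac n{2\pi}\big)^2\le Cn$.
\end{proposition}

\begin{proof}
We use the Fourier kernel $\exp(-2\pi\ii yk)$. The transform of $2\pi y^2\exp(-\pi y^2)$ is $(1-2\pi k^2)\exp(-\pi k^2)$. By Poisson summation, $U_j=2\pi Y_j^2$ and $U_j'=1-2\pi\tilde Y_j^2$ satisfy the moment hypothesis of Proposition~\ref{prop:W2}.

The transform of $\exp(-\pi y^2/2)$ is $\sqrt2\exp(-2\pi k^2)\le\sqrt2\exp(-\pi k^2)$. Poisson summation therefore gives
\[
\E\prod_{j\in T}\exp(\pi Y_j^2/2)\le2^{|T|/2}
\]
for every $T$, and likewise for $\tilde\Y$. Both $(2\pi y^2)^2$ and $(1-2\pi y^2)^2$ are at most $9\exp(\pi y^2/2)$. Hence both expectations in \eqref{eq:s} are at most $(1+9\sqrt2/s^2)^n$. We may take $s^2=13n$ in Proposition~\ref{prop:W2}.
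\end{proof}

The order $n$ is optimal, as $\Lambda=\varepsilon\ZZ^n$ with $\varepsilon\to0$ shows.

\section{CONCLUSION}

The local mapping between primal and dual marginals transfers whole distributions. Under one coupling, each sum of local statistics agrees with its image up to the fluctuation of a sum of independent terms. No graph-independent bound on the mean-square error can be of smaller order. The only hypothesis is that the factors are nonnegative in both domains. For a fixed statistic, the bound in terms of $\sigma$ has an absolute constant. We do not know whether one coupling can attain such a bound for all statistics simultaneously.

\end{document}
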